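\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bD}{\bm{\Delta}}
\newcommand{\bd}{\bm{\delta}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\begin{center}
{\Large\bf Optimal randomization inference on the share of affected cells under absorbing treatment onset}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
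\end{center}

\begin{abstract}
In a staggered rollout with few units, a randomization test can show that the treatment effect exceeds a threshold in some number of unit-period cells. We determine how large a share of the cells can be established, over all onset designs fixed in advance and all finite-sample valid tests, when the number of units $N$ is fixed and the onset window grows. For independent uniform onsets, we give a closed-form lower confidence bound for the share. It needs no assumption on the baseline, and its version for a band of treatment durations needs only no anticipation and no interference. Power is studied under constant unit effects, independent noise with a continuous distribution, and unknown smooth unit-specific trends. A continuous limiting power function can be guaranteed if and only if it is a valid test for the average mean of $N$ independent variables in $[0,1]$, evaluated at the units' Makarov bounds. With a common Makarov bound $D$, the threshold for the share that can be established at level $\alpha$ with power tending to one is $\alpha^{1/N}D$. The closed-form bound attains it, and only asymptotically independent uniform onsets can. We also characterize the optimal power under flat baselines and the durations over which an effect can be shown to persist.
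\end{abstract}

\section{Introduction}\label{sec:intro}

Many interventions cannot be withdrawn once they begin. An experiment on such an intervention randomizes the period in which each unit starts treatment. Multiple-baseline experiments, stepped-wedge trials, and staggered adoption designs all have this form \citep[e.g.,][]{Wampold1986,Marascuilo1988,Athey2022}. They often follow a handful of units over many periods, and three or four units are typical in single-case research \citep{Shadish2011}. The usual analysis is therefore a randomization test of the hypothesis of no effect.

\citet{Chen2026} argued that investigators want to know more, namely whether the effect is large, whether it is present in most unit-period cells, and whether it lasts. That paper constructs valid tests of bounded nulls and quantile nulls on the cell effects, assuming that outcomes do not depend on the duration of treatment. Its power theory concerns the bounded null, whose rejection shows that at least one cell is affected, and it requires baselines without sizable trends or level shifts. It leaves open how large a share of the cells can be shown to be affected, which test and design show the most, and whether anything can be shown when effects depend on duration in an unrestricted way.

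For single-period experiments, the first of these questions has an answer. Following the quantile tests of \citet{Caughey2023}, \citet{Su2024}, and \citet{ChenLi2024}, \citet{Du2026} proved that a Kolmogorov--Smirnov randomization test attains the bound of \citet{Makarov1982} as the number of units grows. This is the best bound that the two marginal outcome distributions allow. With few units and many periods, the cells are numerous but only $N$ onsets are drawn, so that result does not apply. Other methods for such panels give unbiased estimates of average effects \citep{ChenLiang2026}, test sharp hypotheses on lagged effects \citep{Zhang2025}, or rely on stationary or exchangeable errors \citep{Chernozhukov2021}. To our knowledge, no optimality result for the share of affected cells is available.

In this paper, we answer the three questions for fixed $N$ and a growing window of $K$ onsets. There are four findings. First, under independent uniform onsets, each unit yields a score in $[0,1]$ whose expectation exceeds the unit's share of affected cells by at most an explicit small amount, whatever the baseline. The geometric mean of the scores then gives a finite-sample confidence bound (Theorem \ref{thm:valid}). The construction covers other bounded monotone summaries of the effects, including winsorized averages. For effects in a band of durations, it does not need duration irrelevance.

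Second, and this is the main result, nothing more can be extracted from the experiment. Consider constant unit effects, independent noise with a continuous distribution, and unknown smooth unit-specific trends. The continuous limiting power functions that some design and test can guarantee are exactly the valid tests for the average mean of $N$ independent bounded observations (Theorem \ref{thm:main}). In this sense, each unit is worth one observation, however long it is followed. If the units have a common Makarov bound $D$, the threshold for the share that can be established with power tending to one is
\[
\alpha^{1/N}D .
\]
Only designs whose onsets are asymptotically independent and uniform reach it (Theorem \ref{thm:law}).

Third, if power is required only at flat baselines and duration irrelevance is assumed, the optimal power is determined by an extremal problem for boxes in the unit cube. An explicit nonuniform design solves that problem within a factor of at most two (Theorem \ref{thm:flat} and Proposition \ref{prop:chi}). Fourth, without duration irrelevance, the threshold $\alpha^{1/N}D$ remains attainable for growing bands of durations of order $o(K)$. At durations near $\lambda K$ with $\lambda>0$, no power above $\alpha$ can be guaranteed under unknown trends. For flat baselines and independent uniform onsets, the threshold becomes $(\alpha^{1/N}-\lambda)_+D$ (Theorem \ref{thm:persist}).

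Section \ref{sec:framework} gives the framework and Section \ref{sec:bound} the confidence bound. Section \ref{sec:power} develops the optimality theory, Section \ref{sec:persist} treats persistence, and Section \ref{sec:planning} draws consequences for planning. All proofs are in the Supplement, which follows the references.

\section{Framework}\label{sec:framework}

\subsection{Absorbing onset}

Each of $N$ units is observed over the same $T$ consecutive periods. We number the periods so that the admissible onsets are $1,\ldots,K$, and call these periods the window. Earlier periods have indices $t\le0$. Unit $i$ is untreated before its onset $S_i$ and treated from $S_i$ on. A \emph{design} is any distribution of $\bS=(S_1,\ldots,S_N)$ on $\{1,\ldots,K\}^N$ that does not depend on the outcomes. This includes independent uniform onsets \citep{Marascuilo1988}, permuted onsets \citep{Wampold1986}, and staggered windows \citep{Koehler1998}.

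\subsection{Potential outcomes}

Units do not interfere with each other. Let $Y_{it}(s)\in\R$ be the outcome of cell $(i,t)$ under onset $s$, and let $Y^{(0)}_{it}$ be its outcome if the unit were never treated. We call $Y^{(0)}_{it}$ the baseline, and the collection of all potential outcomes a \emph{table}. We observe $\bS$ and $Y_{it}=Y_{it}(S_i)$. For $t\ge s$, the cell effect is $\tau_{it}(s)=Y_{it}(s)-Y_{it}^{(0)}$.

\begin{assumption}[No anticipation]\label{ass:na}
$Y_{it}(s)=Y^{(0)}_{it}$ whenever $t<s$.
\end{assumption}

\begin{assumption}[Duration irrelevance]\label{ass:di}
There are numbers $Y^{(1)}_{it}$ such that $Y_{it}(s)=Y^{(1)}_{it}$ whenever $t\ge s$.
\end{assumption}

Together, these are Assumption 1 of \citet{Chen2026}. When both hold, we write $\tau_{it}=Y^{(1)}_{it}-Y^{(0)}_{it}$.

\subsection{Null hypotheses}\label{sec:nulls}

Fix a nondecreasing function $g:\R\to[0,1]$ with limit $0$ at $-\infty$ and limit $1$ at $+\infty$. Under Assumptions \ref{ass:na} and \ref{ass:di}, the target is
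\[
\theta=\frac1{NK}\sum_{i=1}^N\sum_{t=1}^Kg(\tau_{it}).
\]
Without Assumption \ref{ass:di}, an effect also has a duration. For integers $\ell\ge0$ and $b\ge1$, put $L=\ell+b$. The target for the band of durations $\ell,\ldots,L-1$ is
\[
\theta_{\ell,b}=\frac1{NK}\sum_{i=1}^N\sum_{s=1}^K\bar g_i(s),\qquad
\bar g_i(s)=\frac1b\sum_{j=\ell}^{L-1}g\{\tau_{i,s+j}(s)\}.
\]
Whenever a band is used, the series is assumed to contain the periods $1-b,\ldots,K+L-1$. Under Assumption \ref{ass:di}, each cell has weight at most $1/(NK)$ in $\theta_{\ell,b}$, and fewer than $L$ of these cells per unit lie outside the window. Hence
\begin{equation}\label{eq:compare}
\theta_{\ell,b}\le\theta+L/K .
\end{equation}

\begin{example}[Shares and averages]\label{ex:g}
(a) For $g(x)=\one(x>c)$, $\theta$ is the share of window cells with effects above $c$. An upper bound on it is a quantile null in the sense of \citet{Chen2026}. (b) Let $g$ increase linearly from $0$ at $c_0$ to $1$ at $c_1$. Then $c_0+(c_1-c_0)\theta$ is the average of the effects winsorized to $[c_0,c_1]$. It is the average effect if all effects lie in that interval.
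\end{example}

Throughout, $\alpha,q\in(0,1)$. The null $H_q$ consists of all tables that satisfy Assumptions \ref{ass:na} and \ref{ass:di} and have $\theta\le q$. The null $H_q^{\ell,b}$ consists of all tables that satisfy Assumption \ref{ass:na} and have $\theta_{\ell,b}\le q$. A \emph{test} is a measurable function of the data with values in $[0,1]$, read as the probability of rejecting. It is \emph{valid} if its expectation over the design is at most $\alpha$ at every fixed table in the null.

We compare these problems with the following classical one.

\begin{definition}[Mean test]\label{def:mean}
A measurable $\psi:[0,1]^N\to[0,1]$ is a mean test if $\E\psi(Z_1,\ldots,Z_N)\le\alpha$ for all independent $Z_i\in[0,1]$ with $N^{-1}\sum_i\E Z_i\le q$.
\end{definition}

By independence and the inequality of arithmetic and geometric means,
\begin{equation}\label{eq:product}
\psi_a(z)=\min\Big\{1,\ \alpha\prod_{i=1}^N\frac{z_i+a}{q+a}\Big\}
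\end{equation}
is a mean test for every $a\ge0$. Product statistics of this kind go back at least to \citet{Kaplan1987}.

\subsection{Coupling bounds}

For distribution functions $F$ and $G$, let
\[
d_g(F,G)=\inf\E g(V-U),\qquad d_0(F,G)=\sup_y\{F(y)-G(y)\},
\]
where the infimum is over all joint distributions with $U\sim F$ and $V\sim G$. Thus $d_g$ is the smallest mean of $g(\text{effect})$ that is compatible with untreated outcomes distributed as $F$ and treated outcomes distributed as $G$. In Example \ref{ex:g}(a), it is the Makarov bound $\sup_y\{F(y)-G(y+c)\}$. For general $g$ and two samples of equal size, it is the value of an assignment problem. Lemma \ref{lem:coupling} shows that, for all $F,F',G,G'$,
\begin{equation}\label{eq:triangle}
d_g(F,G)\le d_0(F,F')+d_g(F',G')+d_0(G',G).
\end{equation}

\section{A closed-form confidence bound}\label{sec:bound}

Fix a band $(\ell,b)$ and an integer $m\ge1$. When the target is $\theta$, take $\ell=0$ and treat $b$ as a block length. For a date $r$ in the window, let $P_i(r)$ be the empirical distribution of $Y_{i,r-b},\ldots,Y_{i,r-1}$, and let $Q_i(r)$ be that of $Y_{i,r+\ell},\ldots,Y_{i,r+L-1}$.

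\begin{definition}[Placebo-corrected score]\label{def:score}
The placebo dates of unit $i$ are the positive members of $\{S_i-L,\ldots,S_i-mL\}$. Its score is
\[
X_i=\Big[d_g\{P_i(S_i),Q_i(S_i)\}-\max_{r}d_0\{P_i(r),Q_i(r)\}\Big]_+ ,
\]
where the maximum is over the placebo dates and is $0$ if there are none.
\end{definition}

The score compares a treated block with the block just before the onset. It then subtracts the largest upward movement found by the corresponding comparison at earlier dates, when the unit was untreated. Put
\[
\eta=\frac1{m+1}+\frac{2L}K,\qquad
\underline\theta=\Big(\alpha\prod_{i=1}^NX_i\Big)^{1/N}-\eta .
\]

\begin{theorem}[Finite-sample validity]\label{thm:valid}
Let the onsets be independent and uniform. For every table satisfying Assumption \ref{ass:na}, the scores are independent, lie in $[0,1]$, and satisfy
\begin{equation}\label{eq:subunbiased}
\frac1N\sum_{i=1}^N\E X_i\le\theta_{\ell,b}+\eta .
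\end{equation}
Consequently, $\PP(\underline\theta\ge\theta_{\ell,b})\le\alpha$, and for every mean test $\psi$, the test
\begin{equation}\label{eq:transfer}
\psi\Big(\frac{qX_1}{q+\eta},\ldots,\frac{qX_N}{q+\eta}\Big)
\end{equation}
is valid for $H_q^{\ell,b}$. If Assumption \ref{ass:di} also holds, the same statements hold with $\theta$ and $H_q$.
\end{theorem}

The proof is in Section \ref{app:bound}. By \eqref{eq:triangle}, the comparison at the onset overstates $\bar g_i(S_i)$ by at most the unobserved upward movement of the baseline. The placebo term covers that movement unless it sets a record. Any one onset may set a record, but the increments of a running maximum in $[0,1]$ add up to at most one. A uniform onset therefore meets only a small increment on average.

As a simple illustration, suppose that a binary outcome is $0$ before the onset and $1$ from the onset on, in each of $N=8$ units with $K=40$. Take $g(x)=\one(x>0)$, $\ell=0$, $b=1$, and $m=K$. Every score equals one, and $\underline\theta>0.61$ at $\alpha=0.05$.

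\begin{remark}[Relation to placebo analyses]
In-time placebos are a common diagnostic \citep{Abadie2015}, and \citet{Rambachan2023} assume that post-treatment deviations are bounded by a multiple of the largest earlier one. In Theorem \ref{thm:valid}, an averaged form of such a restriction follows from the randomization. The general idea that an arbitrary bounded sequence becomes predictable at a random time appears in \citet{Drucker2013} and \citet{Qiao2019}. \citet{Chen2026} shows that, without Assumption \ref{ass:di}, the worst-case imputation $p$-value of the mean contrast equals one. Theorem \ref{thm:valid} avoids this obstacle because it does not impute outcomes under other onsets.
\end{remark}

To describe what the scores measure, we let the table be generated by a model. Models are used only to evaluate power.

\begin{assumption}[Locally stable outcomes]\label{ass:local}
Assumption \ref{ass:na} holds, with $Y^{(0)}_{it}=\mu_i(t/K)+\xi_{it}$ and
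\[
Y_{it}(s)=\mu_i(t/K)+\Delta_i(t/K)+\zeta_i(t-s)+\xi'_{it},\qquad t\ge s .
\]
The fixed functions $\mu_i$ and $\Delta_i$ have finitely many discontinuities, and $\zeta_i(j)\to0$ as $j\to\infty$. The noise is independent of the onsets. The sequences $(\xi_{it})_t$ and $(\xi'_{it})_t$ are strictly stationary, with continuous marginal distribution functions $F_i$ and $F_i'$. For each $y$, the sequences $\one(\xi_{it}\le y)$ and $\one(\xi'_{it}\le y)$ have absolutely summable autocovariances.
\end{assumption}

This allows trends, level shifts, serial dependence, effects that vary with calendar time, and effects that build up with duration. The local coupling bound is $D_i(u)=d_g[F_i,F'_i\{\cdot-\Delta_i(u)\}]$.

\begin{proposition}[Limit of the scores]\label{prop:limit}
Let Assumption \ref{ass:local} hold, let the onsets be independent and uniform, and let $K\to\infty$.

(a) If $m\to\infty$, $m/b\to0$, and $mL/K\to0$, then $\eta\to0$ and $X_i-D_i(S_i/K)\to0$ in probability.

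(b) Suppose that $\xi'_{it}=\xi_{it}$ is independent over time with a bounded density, $\zeta_i=0$, $\Delta_i$ is constant, and $\mu_i$ is Lipschitz. For $\ell=0$, $m=K$, and $b=\lceil K^{2/3}(\log K)^{1/3}\rceil$, both $\eta$ and $X_i-D_i$ are $O_p\{(\log K/K)^{1/3}\}$.
\end{proposition}

Each unit thus reveals its local coupling bound at one uniformly chosen point of the window.

\section{Optimal power with few units and many periods}\label{sec:power}

\subsection{Designs and baselines}

Fix $N$ and let $K\to\infty$. The series has at least $K^{1/2}$ periods on each side of the window and may be arbitrarily longer. A \emph{procedure} specifies a design and a test for each $K$. It is valid if each of its tests is valid. We evaluate power in the \emph{shift model}
\begin{equation}\label{eq:shift}
Y^{(0)}_{it}=\mu_i(t/K)+\xi_{it},\qquad Y^{(1)}_{it}=Y^{(0)}_{it}+\Delta_i ,
\end{equation}
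where the $\xi_{it}$ are independent with a continuous distribution function $F$. Let $\pi_K(\bmu,\bD)$ be the rejection probability, averaged over the design and the noise. The \emph{guaranteed power} is
\[
\beta(\bD)=\inf_{\mu_1,\ldots,\mu_N\in C^\infty(\R)}\ \liminf_{K\to\infty}\ \pi_K(\bmu,\bD).
\]
The trends are fixed before $K$ grows, so no uniformity over trends is demanded. The upper bounds below allow the procedure to know $F$.

Write $D(\Delta)=d_g\{F,F(\cdot-\Delta)\}$. For the share of effects above $c$ and $N(0,\sigma^2)$ noise,
\begin{equation}\label{eq:gauss}
D(\Delta)=2\Phi\Big(\frac{\Delta-c}{2\sigma}\Big)-1,\qquad\Delta\ge c .
\end{equation}
If every $\Delta_i$ exceeds $c$, the true share is one. The question is how much of it can be established.

\subsection{Unknown trends}\label{sec:trends}

In this subsection, the scores use $\ell=0$, $b=\lceil K^{1/2}\rceil$, and $m=\lceil K^{1/4}\rceil$.

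\begin{theorem}[One observation per unit]\label{thm:main}
Consider the shift model with any continuous $F$.

(a) Let $\Delta_1,\ldots,\Delta_N$ be independent random variables with finitely many values and $N^{-1}\sum_i\E D(\Delta_i)<q$. Then every procedure that is valid for $H_q$ satisfies $\E\beta(\bD)\le\alpha$.

(b) Let $\psi:[0,1]^N\to[0,1]$ be continuous. There is a procedure that is valid for $H_q$ and satisfies
\[
\beta(\bD)\ge\psi\{D(\Delta_1),\ldots,D(\Delta_N)\}\quad\text{for all }\bD\in\R^N
\]
if and only if $\psi$ is a mean test. In that case, independent uniform onsets and the test \eqref{eq:transfer} give equality.
\end{theorem}

The proof is in Section \ref{app:main}. For part (a), we build a null table in which the effect of each unit takes independent values on many short segments of the window. The jump at the onset reveals the value on one segment. Later changes of the effect cannot be separated from the trend, so the data look as if that value held throughout. Within each cell, the two potential outcomes are coupled to make $g(\tau_{it})$ as small as possible on average. This coupling cannot be detected, because only one of the two outcomes is observed. Whatever the design, the test then faces one independent draw per unit.

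\begin{theorem}[The $\alpha^{1/N}$ law]\label{thm:law}
Consider the shift model with any continuous $F$.

(a) If $\min_iD(\Delta_i)\ge q$, then every procedure that is valid for $H_q$ satisfies
\[
\beta(\bD)\le\min\Big\{1,\ \alpha\prod_{i=1}^N\frac{D(\Delta_i)}q\Big\}.
\]
Independent uniform onsets and the test \eqref{eq:transfer} with $\psi=\psi_0$ give equality for all such $\bD$ and all $F$ simultaneously.

(b) Let all units have the same effect $\Delta$, with $D=D(\Delta)>0$. Under independent uniform onsets, $\underline\theta\to\alpha^{1/N}D$ in probability for all smooth trends. If $q>\alpha^{1/N}D$, no procedure that is valid for $H_q$ has $\beta(\bD)=1$.

(c) In the setting of (b), suppose that a sequence of designs admits, for every $q<\alpha^{1/N}D$, valid tests of $H_q$ with $\beta(\bD)=1$. Then $\bS/K$ converges in distribution to the uniform law on $[0,1]^N$.
\end{theorem}

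The threshold has two factors. The factor $D$ is the cost of never observing both potential outcomes of a cell, and it is the limit that \citet{Du2026} attain with many units. The factor $\alpha^{1/N}$ is the cost of drawing only $N$ onsets. It equals the lower confidence limit of \citet{Clopper1934} after $N$ successes in $N$ trials. The test in (a) is randomized, but the threshold in (b) is reached without auxiliary randomization, by rejecting when $\underline\theta\ge q$.

\begin{remark}[Relation to the Wilcoxon quantile test]\label{rem:wilcoxon}
Suppose that the onsets are independent and uniform, and that the window and its two margins occupy positive limiting fractions of the series. The quantile test of \citet{Chen2026} with the adjusted Wilcoxon statistic then has $\beta(\bD)\le\alpha$ for every $\bD$ and every quantile. Linear trends suffice to show this (Section \ref{app:wilcoxon}).
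\end{remark}

\subsection{Flat baselines}\label{sec:flat}

The limitation imposed by a small $N$ does not come from trends alone. The next bound needs neither a model nor a limit.

\begin{proposition}[A ceiling for every table]\label{prop:ceiling}
Let $k$ be a positive integer and $q\ge1/k$. For every $K$, every design, and every table satisfying Assumptions \ref{ass:na} and \ref{ass:di}, a valid test of $H_q$ rejects with probability at most $\alpha k^N$.
\end{proposition}

We now require power only at $\bmu=\bm0$, while validity is still required at every table in $H_q$. Call $\prod_i[u_i,v_i]\subseteq[0,1]^N$ an \emph{$x$-box} if $N^{-1}\sum_i(v_i-u_i)\le x$. For a probability measure $\nu$ on $[0,1]^N$ and $x\in(0,1]$, let $w_\nu(x)$ be the supremum of the masses that $\nu$ gives to $x$-boxes, and put
\[
\chi_N(x)=\sup_\nu\frac1{w_\nu(x)} .
\]
The measure $\nu$ defines a design by $S_i=\max(1,\lceil KU_i\rceil)$ with $(U_1,\ldots,U_N)\sim\nu$.

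\begin{theorem}[Optimal power, flat baselines]\label{thm:flat}
Consider the shift model with $\bmu=\bm0$ and a common effect $\Delta$, and let $q<D=D(\Delta)$.

(a) For every $x\in(0,q/D)$, every procedure that is valid for $H_q$ has $\limsup_K\pi_K\le\alpha\chi_N(x)$. Under independent uniform onsets, $\limsup_K\pi_K<1$ if $q>\alpha^{1/N}D$.

(b) For every $x\in(q/D,1]$ and every $\nu$, the design defined by $\nu$ admits valid tests of $H_q$ with $\pi_K\to\min\{1,\alpha/w_\nu(x)\}$.

Hence, if $\chi_N$ is continuous at $q/D$, the supremum of the limiting power over all valid procedures is $\min\{1,\alpha\chi_N(q/D)\}$.
\end{theorem}

The proof is in Section \ref{app:flat}. Suppose that two onsets of a unit would both produce a flat series with a single jump. The earlier onset reveals the treated outcomes between them, and the later one reveals the untreated outcomes. The effect must therefore be present along the whole intervening stretch. Under the null, the onset vectors that produce such data are confined to a small box, and a good design gives little mass to every such box.

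\begin{proposition}[An explicit design]\label{prop:chi}
Let $1/(k+1)\le x\le1/k$ for an integer $k\ge1$, and put $y=Nk(k+1)(1/k-x)$. Then
\[
k^N(1+1/k)^{y}\le\chi_N(x)\le k^N(1+1/k)^{\lceil y\rceil}.
\]
The lower bound holds for $1/w_\nu(x)$ when $\nu$ has independent coordinates with distribution function
\[
\Gamma(z)=\min_{j\in\{1,2,\ldots\}}j\,\omega(z/j),\quad0\le z\le1,\qquad\text{where}\quad
\omega(z)=\frac1k\Big(1+\frac1k\Big)^{k(k+1)(z-1/k)} .
\]
\end{proposition}

The two bounds agree when $y$ is an integer, and their ratio is below $1+1/k$ for every $N$. At $x=1/k$, they give $\chi_N(x)=x^{-N}$, the factor in Theorem \ref{thm:law}(a). Between these points, $\chi_N(x)$ is larger than $x^{-N}$. For $x\ge1/2$, the design is $\Gamma(z)=4^{z-1}$. It starts a unit at the first admissible period with probability about $1/4$ and otherwise favors late onsets.

\section{Persistence}\label{sec:persist}

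We now drop Assumption \ref{ass:di} from the null and test $H_q^{\ell,b}$. Rejection shows that the effect is present after $\ell$ periods of treatment, against null tables in which it may wear off in any manner. Power is still evaluated in the shift model, in which the effect is permanent.

\begin{theorem}[Limits for persistence]\label{thm:persist}
Let $b\to\infty$, $b/K\to0$, and $\ell/K\to\lambda\in[0,\infty)$.

(a) If $\lambda=0$, Theorems \ref{thm:main} and \ref{thm:law} hold with $H_q^{\ell,b}$ in place of $H_q$, where the scores use the band $(\ell,b)$ and $m=\lceil\{\min(b,K/L)\}^{1/2}\rceil$. The upper bounds in Theorems \ref{thm:main}(a) and \ref{thm:law}(a) then also hold with $\liminf_K\pi_K(\bm0,\bD)$ in place of $\beta(\bD)$.

(b) If $\lambda>0$, every procedure that is valid for $H_q^{\ell,b}$ has $\beta(\bD)\le\alpha$ for all $\bD$.

(c) Let the onsets be independent and uniform, $\bmu=\bm0$, and the effect be common, with $D=D(\Delta)>0$. Valid tests of $H_q^{\ell,b}$ with power tending to one exist if $q<(\alpha^{1/N}-\lambda)D$, and do not exist if $q>(\alpha^{1/N}-\lambda)D$.
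\end{theorem}

The proof is in Section \ref{app:persist}. By (a), assuming duration irrelevance adds no guaranteed power at durations that are short relative to the window. Part (a) also shows that the gain in Theorem \ref{thm:flat} needs duration irrelevance as well as flat baselines. By (c), under independent uniform onsets, even flat baselines support reliable claims of persistence only up to about $\alpha^{1/N}K$ periods, however long the units are followed.

\section{Planning an experiment}\label{sec:planning}

\emph{Number of units.} With a common effect, unknown trends, and $q<D$, the threshold in Theorem \ref{thm:law} exceeds $q$ exactly when
\[
N>\frac{\log(1/\alpha)}{\log(D/q)} .
\]
Consider the claim, at level $0.05$, that most cells have effects above $c$. With Gaussian noise, \eqref{eq:gauss} shows that it needs $34$, $10$, $6$, and $5$ units when $(\Delta-c)/\sigma$ is $1.5$, $2$, $3$, and $4$. By Proposition \ref{prop:ceiling}, no table and no design give this claim power above $0.4$ with three units, or above $0.8$ with four. Table \ref{tab:limits} gives the thresholds for other numbers of units. Flat baselines raise them only modestly.

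\begin{table}[ht]
\centering
\caption{Threshold for $q/D$ below which $H_q$ can be rejected at level $0.05$ with power tending to one, under the best design and a common effect. The first row is from Theorem \ref{thm:law}, and the other two are from Theorem \ref{thm:flat} and Proposition \ref{prop:chi}. Entries are rounded.}\label{tab:limits}
\footnotesize
\begin{tabular}{lrrrrrrrr}
\toprule
$N$&1&2&3&4&5&8&11&20\\
\midrule
Unknown trends, exact&0.050&0.224&0.368&0.473&0.549&0.688&0.762&0.861\\
Flat baselines, lower bound&0.050&0.225&0.374&0.477&0.568&0.730&0.804&0.892\\
Flat baselines, upper bound&0.053&0.250&0.389&0.500&0.600&0.750&0.818&0.900\\
\bottomrule
\end{tabular}
\end{table}

\emph{Units and periods.} For showing that some cell is affected, a wider window can replace additional units, since the $p$-value is of order $K^{-N}$ up to logarithms under regular baselines \citep{Chen2026}. For showing that a fixed share is affected, a wider window only moves the bound toward its limit. Raising the limit requires more units or less noise.

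\emph{Choice of design.} Under unknown trends, the onsets should be drawn independently and uniformly. For $N\ge2$, permuted onsets, staggered windows, and a minimum spacing proportional to $K$ all violate the necessary condition in Theorem \ref{thm:law}(c).

\emph{Choice of test.} A single zero score makes $\underline\theta$ uninformative. If some units may not respond, one can use $\psi_a$ in \eqref{eq:product} with a prespecified $a>0$. By Theorem \ref{thm:main}, this choice involves the same trade-offs as choosing a test for a bounded mean.

\section{Discussion}

With few units and unknown unit-specific trends, inference on the share of affected cells reduces to inference on a mean from one bounded observation per unit. The reduction gives a finite-sample confidence bound, the optimal guaranteed power, and the optimal design.

The optimality statements are asymptotic in $K$. With noisy outcomes and windows of about ten periods, the placebo term and $\eta$ will usually make the bound uninformative, and the tests of \citet{Chen2026} may establish more. We have not compared the methods numerically, and we do not know whether the rate in Proposition \ref{prop:limit}(b) is optimal. Our bound is for a prespecified $g$ and is not claimed to hold simultaneously over thresholds $c$. Other open problems are the value of $\chi_N(x)$ when $y$ in Proposition \ref{prop:chi} is not an integer, and the limits for onsets chosen in response to the outcomes. For a smooth trend shared by all units, the threshold lies between the first and last rows of Table \ref{tab:limits}, and its exact value is also open.

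\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\begin{center}{\Large\bf Supplement}\end{center}

We write $\|\cdot\|$ for the supremum norm. We use the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality in the form of \citet{Massart1990}: the empirical distribution function $\widehat F$ of $b$ independent draws from $F$ satisfies $\PP(\|\widehat F-F\|>\epsilon)\le2\exp(-2b\epsilon^2)$. Random tables are always drawn independently of the onsets.

\section{Coupling bounds}

Part (a) of the next lemma is the classical bound of \citet{Makarov1982}. We include its short proof.

\begin{lemma}\label{lem:coupling}
(a) $d_0(F,G)$ is the minimum of $\PP(V>U)$ over all couplings of $U\sim F$ and $V\sim G$.

(b) Inequality \eqref{eq:triangle} holds, and $|d_g(F,G)-d_g(F',G')|\le\|F-F'\|+\|G-G'\|$.

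(c) For continuous $F$, the function $D$ is continuous and has limits $0$ at $-\infty$ and $1$ at $+\infty$.
\end{lemma}

\begin{proof}
(a) Every coupling has $\PP(V>U)\ge\PP(U\le y<V)\ge F(y)-G(y)$. Conversely, let $d=d_0(F,G)$, let $W$ be uniform on $(0,1)$, and put $V=G^{-1}(W)$ and $U=F^{-1}\{(W+d)\bmod1\}$. If $W<1-d$, then $G(U)\ge F(U)-d\ge W$, so $V\le U$. Hence $\PP(V>U)\le d$.

(b) Take any coupling $(U',V')$ of $F'$ and $G'$. Draw $U\sim F$ given $U'$, and $V\sim G$ given $V'$, from the optimal couplings in (a). Outside the event $\{U'>U\}\cup\{V>V'\}$, we have $g(V-U)\le g(V'-U')$. That event has probability at most $d_0(F,F')+d_0(G',G)$, and $0\le g\le1$. This proves \eqref{eq:triangle}. The second claim follows by applying \eqref{eq:triangle} in both directions.

(c) Continuity follows from (b) and the uniform continuity of $F$. The coupling $V=U+\Delta$ gives $D(\Delta)\le g(\Delta)$. For every $M>0$ and $\xi\sim F$, every coupling has $\E g(V-U)\ge g(\Delta-2M)\{1-2\PP(|\xi|>M)\}$. These two inequalities give the limits.
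\end{proof}

\section{Proofs for Section \ref{sec:bound}}\label{app:bound}

\subsection{Proof of Theorem \ref{thm:valid}}

For a fixed table, $X_i$ is a function $X_i(S_i)$ of the unit's own onset, with values in $[0,1]$. So the scores are independent.

Let $P_i^0(r)$ and $Q_i^0(r)$ be the distributions $P_i(r)$ and $Q_i(r)$ computed from the baseline, and put $e_i(r)=d_0\{P^0_i(r),Q^0_i(r)\}\in[0,1]$. These numbers do not depend on the onset. Suppose that $S_i=s$. By Assumption \ref{ass:na}, $P_i(s)=P_i^0(s)$. Matching outcomes period by period gives $d_g\{Q_i^0(s),Q_i(s)\}\le\bar g_i(s)$. Hence \eqref{eq:triangle} gives
\begin{equation}\label{eq:onset}
d_g\{P_i(s),Q_i(s)\}\le e_i(s)+\bar g_i(s).
\end{equation}
A placebo date $r\le s-L$ uses only periods before $s$, so its comparison equals $e_i(r)$. Therefore
\begin{equation}\label{eq:excess}
X_i(s)\le\bar g_i(s)+\Big[e_i(s)-\max_{1\le j\le m,\ s-jL\ge1}e_i(s-jL)\Big]_+ .
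\end{equation}

Split $\{1,\ldots,K\}$ into residue classes modulo $L$. Split each class into runs of $m+1$ successive members, the last run possibly being shorter. There are at most $K/(m+1)+L$ runs. Every member of a run that precedes $s$ is a placebo date for $s$. So the last term in \eqref{eq:excess} is at most the increment at $s$ of the running maximum of $e_i$ within the run, started from $0$. These increments sum to at most one over the run. Averaging over $s$ and $i$ gives
\[
\frac1N\sum_i\E X_i\le\theta_{\ell,b}+\frac1{m+1}+\frac LK .
\]
This implies \eqref{eq:subunbiased}. Under Assumption \ref{ass:di}, it also implies \eqref{eq:subunbiased} with $\theta$, by \eqref{eq:compare}.

By independence and the inequality of means, $\E\prod_iX_i\le(\theta_{\ell,b}+\eta)^N$. Markov's inequality then gives
\[
\PP(\underline\theta\ge\theta_{\ell,b})=\PP\Big\{\prod_iX_i\ge(\theta_{\ell,b}+\eta)^N/\alpha\Big\}\le\alpha .
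\]
Under the null, the variables $qX_i/(q+\eta)$ satisfy the conditions of Definition \ref{def:mean}, so \eqref{eq:transfer} is valid. Both arguments apply equally to $\theta$. \qed

\subsection{Proof of Proposition \ref{prop:limit}}

(a) The conditions imply $\eta\to0$. For fixed $y$, the empirical distribution function at $y$ of a block of $b$ noise terms has variance $O(1/b)$. Apply Chebyshev's inequality on a finite grid of quantiles and use monotonicity between grid points. For each $\epsilon>0$, the block's empirical distribution is then more than $\epsilon$ from its marginal in supremum norm with probability $O(1/b)$. The score uses at most $2m+2$ blocks, whose positions are independent of the noise. Since $m/b\to0$, the largest of these distances tends to zero in probability.

Put $u=S_i/K$ and fix $\gamma>0$. Except with probability $O(\gamma)+o(1)$, the point $u$ is at least $\gamma$ from every discontinuity of $\mu_i$ and $\Delta_i$. All blocks lie within $(m+1)L=o(K)$ periods of $S_i$. By uniform continuity on compact sets, $\mu_i$ and $\Delta_i$ therefore differ on these blocks by $o(1)$ from their values at $u$. Also, for each $\epsilon>0$, $|\zeta_i(j)|>\epsilon$ for only finitely many $j$, a vanishing fraction of the treated block.

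Subtract $\mu_i(u)$ from all outcomes, which changes neither $d_g$ nor $d_0$. The functions $F_i$ and $F'_i$ are uniformly continuous. So the untreated blocks are uniformly within $o_p(1)$ of $F_i$, and the treated block is within $o_p(1)$ of $F'_i\{\cdot-\Delta_i(u)\}$. The placebo maximum is thus $o_p(1)$. By Lemma \ref{lem:coupling}(b), the comparison at the onset is $D_i(u)+o_p(1)$. Letting $\gamma\to0$ proves the claim.

(b) Put $r_K=(\log K/K)^{1/3}$. Both $b/K$ and $(\log K/b)^{1/2}$ are $O(r_K)$, and so is $\eta$. By the DKW inequality and a union bound, with probability $1-O(1/K)$ every noise block used is within $(\log K/b)^{1/2}$ of $F_i$. The trend varies by $O(b/K)$ across the two adjacent blocks of any one comparison. Since the density is bounded, this adds $O(b/K)$ in supremum norm. The claim follows from Lemma \ref{lem:coupling}(b). \qed

\section{Proofs for Section \ref{sec:trends}}\label{app:main}

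\subsection{Null tables that imitate the shift model}

\begin{lemma}[Coupled tables]\label{lem:table}
Let $a^{(0)}_{it}$ and $a^{(1)}_{it}$ be fixed arrays. There is a random table satisfying Assumptions \ref{ass:na} and \ref{ass:di} with the following properties.

(i) For each onset vector $\bs$, the observed outcomes are $a^{(0)}_{it}\one(t<s_i)+a^{(1)}_{it}\one(t\ge s_i)$ plus independent noise with distribution $F$.

(ii) Suppose that $\gamma>0$, $K\ge1/\gamma$, and the average of $D(a^{(1)}_{it}-a^{(0)}_{it})$ over the window cells is at most $q-2\gamma$. Then a valid test of $H_q$ rejects with overall probability at most $\alpha+1/(4K\gamma^2)$. The same holds for $H_q^{\ell,b}$ if the average uses the cell weights of $\theta_{\ell,b}$.
\end{lemma}

\begin{proof}
Independently over cells, draw $(\xi_{it},\xi'_{it})$ with both marginals equal to $F$, and put $Y^{(0)}_{it}=a^{(0)}_{it}+\xi_{it}$ and $Y^{(1)}_{it}=a^{(1)}_{it}+\xi'_{it}$. By the definition of $D$, the coupling can be chosen so that
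\[
\E g(\tau_{it})\le D(a^{(1)}_{it}-a^{(0)}_{it})+1/K .
\]
An onset vector reveals one member of each pair, which proves (i).

Both $\theta$ and $\theta_{\ell,b}$ are weighted averages of the independent variables $g(\tau_{it})\in[0,1]$, with weights at most $1/K$. Their variances are thus at most $1/(4K)$. In (ii), the relevant mean is at most $q-\gamma$. By Chebyshev's inequality, the table lies outside the null with probability at most $1/(4K\gamma^2)$. At every table inside the null, the rejection probability is at most $\alpha$.
\end{proof}

For a distribution $\Pi$ on trends, let $R_K(\bs,\bd)$ be the rejection probability given $\bS=\bs$ in the shift model with effects $\bd$ and $\bmu\sim\Pi$. If $\Pi$ does not depend on $K$ and is carried by smooth trends, Fatou's lemma gives
\begin{equation}\label{eq:fatou}
\liminf_K\E R_K(\bS,\bd)\ge\beta(\bd).
\end{equation}
Fix a smooth nondecreasing function $h$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. We also use the fact that the total variation distance between $N(0,\Sigma^2I)$ and $N(v,\Sigma^2I)$ is at most $|v|/\Sigma$, where $|v|$ is the Euclidean norm.

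\begin{lemma}[Hiding effect changes in the trend]\label{lem:hide}
Let $\mathcal V\subset\R$ be finite. For each $i$, let $p_i(\cdot\mid u)$ be a probability mass function on $\mathcal V$ that is continuous in $u\in[0,1]$. Suppose that
\[
q_0=\frac1N\sum_i\int_0^1\sum_{\delta\in\mathcal V}D(\delta)\,p_i(\delta\mid u)\dd u<q .
\]
For each $\epsilon'>0$, there is a distribution $\Pi$ on smooth trends, not depending on $K$, such that every procedure valid for $H_q$ satisfies
\[
\limsup_K\ \E\sum_{\bd\in\mathcal V^N}R_K(\bS,\bd)\prod_ip_i(\delta_i\mid S_i/K)\le\alpha+\epsilon' .
\]
\end{lemma}

\begin{proof}
\emph{Construction.} Put $\gamma=(q-q_0)/4$, and take $\epsilon\in(0,\gamma)$ with $(2N+2)\epsilon\le\epsilon'$. For an integer $n$, draw $\Delta_{ij}\sim p_i(\cdot\mid j/n)$ independently for $i=1,\ldots,N$ and $j=0,\ldots,n$. By Chebyshev's inequality and the convergence of Riemann sums, we can choose $n$ so that the event
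\[
\mathcal E=\Big\{\frac1{Nn}\sum_i\sum_{j=0}^nD(\Delta_{ij})\le q_0+\gamma\Big\}
\]
has probability at least $1-\epsilon$. Take $n$ also so large that $p_i(\cdot\mid u)$ and $p_i(\cdot\mid u')$ are within $\epsilon$ in total variation whenever $|u-u'|\le1/n$.

Independently, let $W$ be uniform on $(0,1)$, and put $u_j=(j-W)/n$. The segments $[u_j,u_{j+1})$, $j=0,\ldots,n$, cover $[0,1]$. For $j=1,\ldots,n$, let $h_j(u)=h\{n(u-u_j)/\epsilon\}$, and call $[u_j,u_j+\epsilon/n]$ a transition. Draw independent $A_{ij}\sim N(0,\Sigma^2)$, where $\Sigma>0$ satisfies $(Nn)^{1/2}\operatorname{diam}(\mathcal V)/\Sigma\le\epsilon$. Define
\[
\mu_i=\sum_{j=1}^nA_{ij}h_j,\qquad
\Delta_i(\cdot)=\Delta_{i0}+\sum_{j=1}^n(\Delta_{ij}-\Delta_{i,j-1})h_j .
\]
Let $\Pi$ be the law of $\bmu$. Given all these variables, draw the table of Lemma \ref{lem:table} with $a^{(0)}_{it}=\mu_i(t/K)$ and $a^{(1)}_{it}=\mu_i(t/K)+\Delta_i(t/K)$.

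\emph{The table is usually in the null.} On segment $j$, outside its transition, $\Delta_i(u)=\Delta_{ij}$. A segment contains at most $K/n+1$ points $t/K$, and a transition contains at most $K\epsilon/n+1$. On $\mathcal E$, for large $K$, we thus have
\[
\frac1{NK}\sum_i\sum_{t=1}^KD\{\Delta_i(t/K)\}\le q_0+\gamma+\epsilon+\frac{2n+1}K\le q-2\gamma .
\]
By Lemma \ref{lem:table}(ii), the overall rejection probability is at most $\alpha+\epsilon+o(1)$.

\emph{The data resemble the shift model.} Fix $\bs$. Except for a set of values of $W$ of probability at most $N\epsilon$, no $s_i/K$ lies in a transition. Fix a value of $W$ outside that set, and let $j_i$ index the segment that contains $s_i/K$. Then $h_j=1$ on $[s_i/K,\infty)$ for $j\le j_i$, and $h_j=0$ on $(-\infty,s_i/K]$ for $j>j_i$. Hence, for all real $u$,
\[
\mu_i(u)+\Delta_i(u)\one(u\ge s_i/K)=\widetilde\mu_i(u)+\Delta_{ij_i}\one(u\ge s_i/K),
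\]
where $\widetilde\mu_i=\mu_i+\sum_{j>j_i}(\Delta_{ij}-\Delta_{i,j-1})h_j$. By Lemma \ref{lem:table}(i), the data follow the shift model with trends $\widetilde\mu_i$ and effects $\Delta_{ij_i}$.

Given $W$ and the $\Delta_{ij}$, passing from $\bmu$ to $\widetilde{\bmu}$ translates the Gaussian vector $(A_{ij})$ by a vector of norm at most $(Nn)^{1/2}\operatorname{diam}(\mathcal V)$. This changes the rejection probability by at most $\epsilon$. Given $W$, the effects $\Delta_{ij_i}$ are independent with laws $p_i(\cdot\mid j_i/n)$. Since $|j_i/n-s_i/K|\le1/n$, replacing these laws by $p_i(\cdot\mid s_i/K)$ changes the rejection probability by at most $N\epsilon$. Averaging over $W$, the rejection probability given $\bS=\bs$ is therefore at least
\[
\sum_{\bd}R_K(\bs,\bd)\prod_ip_i(\delta_i\mid s_i/K)-(2N+1)\epsilon .
\]
Average over the design and compare with the bound $\alpha+\epsilon+o(1)$.
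\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

(a) Apply Lemma \ref{lem:hide} with $p_i(\cdot\mid u)$ equal to the law $p_i$ of $\Delta_i$ for all $u$. With \eqref{eq:fatou}, this gives $\sum_{\bd}\beta(\bd)\prod_ip_i(\delta_i)\le\alpha+\epsilon'$. Let $\epsilon'\to0$.

(b) If $\psi$ is a mean test, then \eqref{eq:transfer} is valid by Theorem \ref{thm:valid}. By Proposition \ref{prop:limit}(a) and the continuity of $\psi$, its power tends to $\psi\{D(\Delta_1),\ldots,D(\Delta_N)\}$ for all smooth trends.

Conversely, suppose that a valid procedure with the stated guaranteed power exists. Let $Z_1,\ldots,Z_N$ be as in Definition \ref{def:mean}, and put
\[
Z_i^{(n)}=\Big(1-\frac1n\Big)\frac{\lfloor nZ_i\rfloor}n+\frac q{2n} .
\]
These variables are independent, take finitely many values in $(0,1)$, and have average mean at most $q-q/(2n)$. By Lemma \ref{lem:coupling}(c), $Z_i^{(n)}=D(\Delta_i)$ for independent variables $\Delta_i$ with finitely many values. Part (a) gives $\E\psi(Z^{(n)})\le\E\beta(\bD)\le\alpha$. Since $Z^{(n)}\to Z$, bounded convergence gives $\E\psi(Z)\le\alpha$. \qed

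\subsection{Proof of Theorem \ref{thm:law}}

(a) Fix $\rho\in(0,1)$ and choose $M$ with $\rho q+D(-M)<q$. Let the effect of unit $i$ equal $\Delta_i$ with probability $\rho q/D(\Delta_i)$ and $-M$ otherwise. Theorem \ref{thm:main}(a) gives $\beta(\bD)\prod_i\{\rho q/D(\Delta_i)\}\le\alpha$. Let $\rho\to1$. Equality follows from Theorem \ref{thm:main}(b) with $\psi=\psi_0$. This procedure depends on neither $F$ nor $\bD$.

(b) The convergence follows from Proposition \ref{prop:limit}(a). If $q>\alpha^{1/N}D$, a test valid for $H_q$ is also valid for $H_{q'}$, where $q'=\min(q,D)>\alpha^{1/N}D$. Part (a) gives $\beta(\bD)\le\alpha(D/q')^N<1$.

(c) Let $\nu$ be a weak subsequential limit of the law of $\bS/K$, and put $x=\alpha^{1/N}$. We first show that
\begin{equation}\label{eq:unique}
\int\prod_if_i(u_i)\dd\nu\le x^N
\quad\text{for all continuous }f_i:[0,1]\to[0,1]\text{ with }\int_0^1f_i=x .
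\end{equation}
Fix $\rho\in(0,1)$ and $q\in(\rho xD,xD)$, and choose $M>|\Delta|$ with $\rho xD+D(-M)<q$. Apply Lemma \ref{lem:hide} with $p_i(\Delta\mid u)=\rho f_i(u)$ and the remaining mass at $-M$. For the tests assumed to exist, \eqref{eq:fatou} gives $\E\{1-R_K(\bS,\bD)\}\to0$. Keeping only the term $\bd=\bD$ in the lemma yields $\rho^N\int\prod_if_i\dd\nu\le\alpha+\epsilon'$. Letting $\epsilon'\to0$ and $\rho\to1$ proves \eqref{eq:unique}.

Now take $f_i=x+t_iv_i$, where each $v_i$ is continuous with integral zero and the $|t_i|$ are small. The left side of \eqref{eq:unique} is a polynomial in $(t_1,\ldots,t_N)$ that is affine in each variable and has a local maximum at the origin. Its value at the origin is the average of its values at the corners of a small centered cube. All corner values are thus equal, and the polynomial is constant. Hence $\int\prod_{i\in I}v_i(u_i)\dd\nu=0$ for every nonempty set $I$.

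Every continuous function on $[0,1]$ is a constant plus a function with integral zero. So $\nu$ agrees with the uniform law on all products of continuous functions, and therefore equals it. Since the cube is compact and every subsequential limit is uniform, the whole sequence converges. \qed

\subsection{Proof of Remark \ref{rem:wilcoxon}}\label{app:wilcoxon}

The quantile $p$-value of \citet{Chen2026} is a supremum over bound matrices that include the constant bound $c$. It is thus at least the randomization $p$-value computed from the rows $Y_{it}-c\one(t\ge S_i)$. At an onset with $n_0$ untreated and $n_1$ treated periods, a unit's standardized rank sum is
\[
\frac{n_0n_1/2-J}{\{n_0n_1(T+1)/12\}^{1/2}},
\]
where $J$ counts the pairs across the split in which the earlier value is larger.

Take $\mu_i(u)=\kappa u$. A pair $t<t'$ is inverted only if $\xi_{it}-\xi_{it'}>\kappa(t'-t)/K-|\Delta_i-c|$. So the upper limit in $K$ of the expected fraction of inverted pairs tends to zero as $\kappa\to\infty$. Both $n_0/T$ and $n_1/T$ are bounded away from zero over the window. Given $\epsilon>0$, take $\kappa$ and then $K$ large. With probability at least $1-\epsilon$, the summed statistic divided by $(3T)^{1/2}$ is then within $\epsilon$ of
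\[
f_K(\bs')=T^{-1}\sum_i\{n_0(s_i')\,n_1(s'_i)\}^{1/2}
\]
at all onset vectors $\bs'$. On that event, the $p$-value is at least the probability, over an independent copy $\bS'$ of $\bS$, that $f_K(\bS')\ge f_K(\bS)+2\epsilon$. The variable $f_K(\bS)$ converges in distribution to a law without atoms. The upper limit of the power is therefore at most $\alpha$ plus a term that vanishes with $\epsilon$. \qed

\section{Proofs for Section \ref{sec:flat}}\label{app:flat}

\subsection{Proof of Proposition \ref{prop:ceiling}}

Partition the window into at most $k$ intervals of at most $\lceil K/k\rceil$ onsets each. This partitions the onset vectors into at most $k^N$ sets $\prod_i\{u_i,\ldots,v_i\}$. Fix one such set. Modify the table by setting $Y^{(1)}_{it}=Y^{(0)}_{it}-M$ for $t<u_i$ and $Y^{(0)}_{it}=Y^{(1)}_{it}+M$ for $t\ge v_i$. The data are unchanged at every onset vector in the set. For large $M$, the new table has
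\[
\theta\le(\lceil K/k\rceil-1)/K+g(-M)\le1/k\le q .
\]
So the set contributes at most $\alpha$ to the rejection probability at the original table. Summing over the sets proves the claim. \qed

\subsection{Proof of Theorem \ref{thm:flat}}

(a) Put $\gamma=(q-xD)/4$ and choose $M$ with $D(\Delta-M)\le\gamma$. For an $x$-box $B=\prod_i[u_i,v_i]$, apply Lemma \ref{lem:table} with
\[
a^{(0)}_{it}=M\one(t/K>v_i),\qquad a^{(1)}_{it}=\Delta-M\one(t/K<u_i).
\]
For $K\ge1/\gamma$, the average in part (ii) of that lemma is at most $xD+1/K+\gamma\le q-2\gamma$. When $\bs/K\in B$, the data have the same law as in the shift model with $\bmu=\bm0$. So, in that model,
\begin{equation}\label{eq:box}
\PP(\text{reject},\ \bS/K\in B)\le\alpha+1/(4K\gamma^2)\quad\text{for every $x$-box }B .
\end{equation}
If $\pi_K>0$, let $\nu$ be the law of $\bS/K$ given rejection. Then $\pi_Kw_\nu(x)\le\alpha+o(1)$, and hence $\pi_K\le\{\alpha+o(1)\}\chi_N(x)$.

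For independent uniform onsets, take $x\in(\alpha^{1/N},q/D)$ and $B=[0,x]^N$. Then \eqref{eq:box} gives $\limsup_K\pi_K\le\alpha+1-x^N<1$.

(b) Let $b=\lceil K^{1/2}\rceil$ and $\epsilon=b^{-1/3}$. Let $P_i^*$ be the empirical distribution of unit $i$ over the periods $1-b,\ldots,0$, and let $Q_i^*$ be that over $K,\ldots,K+b-1$. Put $\widehat D=\min_id_g(P_i^*,Q_i^*)-2\epsilon$. Under Assumptions \ref{ass:na} and \ref{ass:di}, these quantities do not depend on the onsets.

Consider the blocks $\{(j-1)b+1,\ldots,jb\}$ contained in the window. Say that unit $i$ \emph{passes} if two conditions hold. Every wholly untreated block has an empirical distribution $P$ with $d_0(P_i^*,P)\le\epsilon$, and every wholly treated block has an empirical distribution $Q$ with $d_0(Q,Q^*_i)\le\epsilon$. If all units pass, $\widehat D>0$, and $q/\widehat D+2b/K\le x$, reject with probability $\min\{1,\alpha/w_\nu(x)\}$. Otherwise do not reject.

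Fix a table in $H_q$. We may assume that the two conditions on $\widehat D$ hold and that each unit passes at some onset. Let $u_i\le v_i$ be the first and last onsets at which unit $i$ passes. A block inside $\{u_i,\ldots,v_i-1\}$ is treated under $u_i$ and untreated under $v_i$. By \eqref{eq:triangle}, the average of $g(\tau_{it})$ over such a block is at least $\widehat D$. These blocks cover at least $v_i-u_i-2(b-1)$ periods. Therefore
\[
\frac1N\sum_i\frac{v_i-u_i+1}K\le\frac\theta{\widehat D}+\frac{2b}K\le x .
\]
If all units pass, then $(U_1,\ldots,U_N)$ lies in the fixed $x$-box $\prod_i[(u_i-1)/K,v_i/K]$. This has probability at most $w_\nu(x)$, so the test is valid.

In the shift model with $\bmu=\bm0$, the DKW inequality shows that all $O(K^{1/2})$ blocks used are within $\epsilon/2$ of their marginals with probability tending to one. All units then pass, and $\widehat D\to D$ in probability. Since $q/D<x$, the power has the stated limit.

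The final claim follows by letting $x\to q/D$ in (a) and (b). \qed

\subsection{Proof of Proposition \ref{prop:chi}}

For $N=2$, the extremal problem is related to covering a square by rectangles of small perimeter \citep{Alon1986}. The polygon through the points $(1/k,\log k)$, which underlies $\omega$, also appears in the entropy inequalities of \citet{Harremoes2001}. The proof uses no result from those papers.

For the upper bound, cut $\lceil y\rceil$ of the axes into $k+1$ equal parts and the other axes into $k$ equal parts. This covers the cube by $k^N(1+1/k)^{\lceil y\rceil}$ boxes, each of mean side $1/k-\lceil y\rceil/\{Nk(k+1)\}\le x$. Any probability measure gives one of them at least the reciprocal of their number.

For the lower bound, $\log\omega$ is affine and agrees with the concave function $\log z$ at $z=1/(k+1)$ and $z=1/k$. Hence $\omega(z)\ge z$ outside the open interval between these points. So $j\omega(1/j)\ge1$ for all positive integers $j$, with equality at $j=k$, and $\Gamma(1)=1$. Since $j\omega(z/j)\ge j\omega(0)$, only finitely many $j$ matter in the minimum. Thus $\Gamma$ is continuous and increasing on $[0,1]$. It is a distribution function whose only atom is at $0$.

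By the convexity of $\omega$, for $0<u\le v\le1$ and every $j$,
\[
(j+1)\,\omega\{v/(j+1)\}\le j\,\omega(u/j)+\omega(v-u).
\]
Hence $\Gamma(v)-\Gamma(u)\le\omega(v-u)$. Also, $\Gamma(v)\le\omega(v)$. So every closed interval of length $z$ has mass at most $\omega(z)$. Under the product measure, an $x$-box with sides $z_1,\ldots,z_N$ has mass at most
\[
\prod_i\omega(z_i)=\omega\Big(\frac1N\sum_iz_i\Big)^N\le\omega(x)^N=k^{-N}(1+1/k)^{-y}.
\]
This proves the lower bound. \qed

\section{Proof of Theorem \ref{thm:persist}}\label{app:persist}

\emph{Part (a).} The stated $m$ satisfies $m\to\infty$, $m/b\to0$, and $mL/K\to0$. All attainability claims therefore follow from Theorem \ref{thm:valid} and Proposition \ref{prop:limit}(a), as before.

For the upper bounds, let $\Delta_1,\ldots,\Delta_N$ be as in Theorem \ref{thm:main}(a). Let $Y^{(0)}_{it}=\xi_{it}$ be independent with distribution $F$. Independently for each $i$ and $s$, draw a copy $\Delta_{is}$ of $\Delta_i$. For $t\ge s$, put $Y_{it}(s)=\Delta_{is}+\xi'_{its}$. The $\xi'_{its}$ are conditionally independent given the baselines and the $\Delta_{is}$. Each is drawn given $(\xi_{it},\Delta_{is})$ from a coupling of $F$ with itself that attains $D(\Delta_{is})$ within $1/K$.

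For this table, $\E\theta_{\ell,b}\le N^{-1}\sum_i\E D(\Delta_i)+1/K$. The variables $\bar g_i(s)$ and $\bar g_i(s')$ are independent when $|s-s'|\ge b$, so $\operatorname{var}(\theta_{\ell,b})\le b/(2K)\to0$. The table thus lies in $H_q^{\ell,b}$ with probability tending to one. At every onset vector, the data follow the shift model with $\bmu=\bm0$ and effects distributed as $\bD$. Hence $\E\pi_K(\bm0,\bD)\le\alpha+o(1)$, and
\[
\E\beta(\bD)\le\E\liminf_K\pi_K(\bm0,\bD)\le\alpha .
\]
The upper bounds in Theorems \ref{thm:main}(b), \ref{thm:law}(a), and \ref{thm:law}(b) were derived from this inequality alone, so they carry over. By \eqref{eq:compare}, a test valid for $H_q^{\ell,b}$ is valid for $H_{q'}$ for any fixed $q'<q$ and all large $K$. So Theorem \ref{thm:law}(c) carries over as well.

\emph{Part (b).} Fix $\bD$, an integer $n>2/\lambda$, and $M$ with $g(-M)\le q$. Put $h_j(u)=h(nu-j)$ for $j=1,\ldots,n$, and $j(s)=\lceil ns/K\rceil$. Then $h_{j(s)}(t/K)$ equals $0$ for $t\le s$ and $1$ for $t\ge s+2K/n$. With independent $A_{ij}\sim N(0,\Sigma^2)$ and independent noise $\xi_{it}\sim F$, define
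\[
Y^{(0)}_{it}=\sum_{j=1}^nA_{ij}h_j(t/K)+\xi_{it},\qquad
\tau_{it}(s)=\Delta_i-(\Delta_i+M)h_{j(s)}(t/K),\quad t\ge s .
\]
For large $K$, every effect at duration $\ell$ or more equals $-M$, so the table lies in $H_q^{\ell,b}$. At the onset vector $\bs$, the data follow the shift model with effects $\bD$ and with each coefficient $A_{i,j(s_i)}$ reduced by $\Delta_i+M$. The power averaged over the unshifted Gaussian trends is therefore at most
\[
\alpha+N^{1/2}\max_i|\Delta_i+M|/\Sigma .
\]
Apply \eqref{eq:fatou} and let $\Sigma\to\infty$.

\emph{Part (c).} Suppose that $q<(\alpha^{1/N}-\lambda)D$. For large $K$, the number $z=q/(\alpha^{1/N}-L/K)$ is positive, and its limit is below $D$. Put $\epsilon=b^{-1/3}$ and use all placebo dates, that is, $m=K$. Reject if, for every unit, all placebo comparisons are at most $\epsilon$ and $d_g\{P_i(S_i),Q_i(S_i)\}\ge z+\epsilon$.

Fix a null table, and count the onsets $s$ at which unit $i$ meets both conditions. If $e_i(s)>\epsilon$, then $s$ is the first member of its residue class modulo $L$ with this property. There are at most $L$ such onsets. If $e_i(s)\le\epsilon$, then $\bar g_i(s)\ge z$ by \eqref{eq:onset}. There are at most $\sum_s\bar g_i(s)/z$ such onsets. By independence and the inequality of means, the rejection probability is at most $(q/z+L/K)^N=\alpha$.

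If $\lambda>0$, the number of placebo dates is bounded, and the DKW inequality shows that this test has power tending to one. If $\lambda=0$, part (a) already supplies such tests.

Finally, suppose that $q>(\alpha^{1/N}-\lambda)D$. Choose $x\in(\alpha^{1/N},1)$ and $M$ such that $(x-\lambda)_+D+D(\Delta-M)<q$. Apply Lemma \ref{lem:table} with $a^{(0)}_{it}=M\one(t>xK)$ and $a^{(1)}_{it}=\Delta$. The cells with $t\le xK$ have total weight at most $(x-\ell/K)_+$ in $\theta_{\ell,b}$. So a valid test rejects at this table with probability at most $\alpha+o(1)$. When all onsets are at most $xK$, the data have the same law as in the shift model with $\bmu=\bm0$. Hence $\limsup_K\pi_K\le\alpha+1-x^N<1$. \qed

\end{document}
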